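# On the Number of Labels Needed for Variable Selection in Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Wang (2011) proved that BIC with backward elimination finds the relevant variables of a quadratic discriminant model when the dimension is fixed and every observation is labelled. We study this problem with $n$ labelled and $m$ unlabelled observations, $p$ variables, and at most $s$ relevant ones. The classes are Gaussian, with probabilities bounded below and arbitrary means and covariance matrices. The goal is to select every variable of relevance at least $\delta$ and no irrelevant variable. For two classes, large $p$, $s\le p^{1/3}$ and small $\delta$, we prove that this is possible if and only if, up to constants,
$$n\delta+m\delta^4\ge\log p\qquad\text{and}\qquad n\delta+m\delta^2\ge s\log p.$$
As $m$ grows, the number of labels needed therefore falls from $s\log p/\delta$ to $\log p/\delta$ (when $s\ll\delta^{-2}$), and then to zero. For $K$ classes the same characterization holds, with $\delta^4$ replaced by $\delta^R$ for some $R\le 2K$, provided that $s\ge\delta^{-2}$ or $m\gtrsim\log p/\delta^4$. It can fail without this proviso.

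KEY WORDS: Cumulants; Discriminant Analysis; Minimax Sample Size; Selection Consistency; Semi-supervised Learning

## 1. INTRODUCTION

In discriminant analysis, a group of predictors is irrelevant if its distribution given the remaining predictors is the same in every class (Kohavi and John, 1997). Raftery and Dean (2006) built a BIC on this definition for clustering, where no labels are seen. Zhang and Wang (2011) proved its selection consistency when all labels are seen. Applications often lie in between, because predictors are cheap and labels are expensive, and Murphy, Dean and Raftery (2010) adapted the method to such data. This raises a basic question. Given a supply of unlabelled observations, how many labels are needed to find the relevant variables?

Most of the available theory concerns the two extremes. In fixed dimension, consistency is also treated by Maugis, Celeux and Martin-Magniette (2009, 2011). With labels and growing dimension, Jiang and Liu (2014) and Li and Liu (2019) prove selection consistency under eigenvalue bounds and a stepwise detectability condition, and Cai and Zhang (2021) obtain nearly optimal classification rates. Without labels, Verzelen and Arias-Castro (2017) and Fan et al. (2018) find statistical and computational limits for two components with a common covariance; the latter also treat symmetric mixtures of two regressions. For partly labelled data, the closest results concern two spherical classes. Tifrea et al. (2023) show that combining the samples does not improve on the better of the two separate minimax rates. Azar and Nadler (2024) give information-theoretic lower bounds for feature selection and exhibit a computational gain from combining them.

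We answer the question for the unrestricted model of Zhang and Wang, with class probabilities bounded below. For two classes we determine, up to constants, all pairs of sample sizes for which selection is possible, assuming large $p$, $s\le p^{1/3}$ and small $\delta$. No eigenvalue, separation or detectability condition is used. In contrast with the spherical case, the two samples together can succeed when each is too small by a polynomial factor. For example, let $s=1/\delta$ and omit the common factor $\log p$. Labels alone need a sample of order $\delta^{-2}$, and unlabelled data alone need order $\delta^{-4}$. Together, order $\delta^{-1}$ labelled and $\delta^{-3}$ unlabelled observations suffice.

For more classes we obtain the same description outside one window of sample sizes. We show that it can fail inside that window, where we do not determine the exact boundary. Our optimal procedures search over subsets. Under an eigenvalue condition, we also give a polynomial-time version that uses the same $\log p/\delta$ labels and more unlabelled data.

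Section 2 presents the procedures and the main theorems. Section 3 describes the models that force the lower bounds. Proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model and Notations

Let $Y\in\{1,\dots,K\}$ with $K\ge2$ and $P(Y=k)=\pi_k$. Given $Y=k$, let $X\sim N(\mu_k,\Sigma_k)$ in $\mathbb R^p$, with $\Sigma_k$ positive definite. We observe $n$ copies of $(Y,X)$ and $m$ further copies of $X$, all independent. A set $\mathcal S$ is *sufficient* if the law of $X_{\mathcal S^c}$ given $(X_{\mathcal S},Y)$ does not depend on $Y$. The true model $\mathcal S_T$ is the smallest sufficient set.

Fix $0<\pi_0\le1/K$. Let $\Theta$ consist of all models with $|\mathcal S_T|\le s$ in which each $\pi_k$ is either zero or at least $\pi_0$. Empty classes are ignored. Positive constants $c,C$ depend only on $K$ and $\pi_0$, and may change from line to line. We write $\ell=\log p$ and $d=s\log p$.

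Let $\mu$ and $\Sigma$ be the mean and covariance of $X$. Put $\langle w,u\rangle=w^\top\Sigma u$ and $\|w\|^2=\langle w,w\rangle$. Let $H_{\mathcal S}$ be the span of the coordinate vectors $e_j$, $j\in\mathcal S$, and let $\Pi$ be the projection onto $H_{\mathcal S_T}$ in this inner product. The differences between classes are described by
$$a_k(w)=E\{w^\top(X-\mu)\mid Y=k\},\qquad B_k(w,u)=E\{w^\top(X-\mu)(X-\mu)^\top u\mid Y=k\}-\langle w,u\rangle.$$
Both average to zero over the classes. With $w_j=\Sigma^{-1}e_j$, define
$$M(w)^2=\sum_k\pi_k\Big\{a_k(w)^2+\sup_{\|u\|\le1}B_k(w,u)^2\Big\},\qquad \Delta_j=\frac{M(w_j)^2}{\|w_j\|^2}.\tag{2.1}$$
Up to location and scale, $w_j^\top X$ is the residual of $X_j$ regressed on all other predictors. Thus the *relevance* $\Delta_j$ measures how much the behaviour of this residual changes across classes.

Lemma 1 shows that $\mathcal S_T=\{j:\Delta_j>0\}$. It also connects $\Delta_j$ with the BIC. In the criterion of Zhang and Wang, deleting $j$ from the full model raises the likelihood term, per observation and in the limit, by
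$$D_j=\log\|w_j\|^{-2}-\sum_k\pi_k\log\operatorname{var}(X_j\mid X_{-j},Y=k).$$
The quantities $D_j$ and $\Delta_j$ have the same order when every $\Sigma_k$ dominates a fixed multiple of $\Sigma$.

A selector $\hat{\mathcal S}$ is *$\delta$-reliable* if, under every model in $\Theta$, the event
$$\{j:\Delta_j\ge\delta\}\subset\hat{\mathcal S}\subset\mathcal S_T\tag{2.2}$$
has probability at least $3/4$. The selector may depend on $s,\delta,K,\pi_0$. If every relevant variable has $\Delta_j\ge\delta$, then (2.2) says that $\hat{\mathcal S}=\mathcal S_T$.

One integer enters the results. Consider univariate normal mixtures with at most $K$ components and weights at least $\pi_0$. Let $R$ be the smallest integer such that matching the first $R$ moments of $N(0,1)$ forces every component to be $N(0,1)$. Lemma 2 gives $4\le R\le2K$. Moreover, $R=2K$ if $K=2$ or if $\pi_0$ is small enough.

### 2.2. The Selection Statistics

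The labelled sample gives the usual sample versions $\hat a_k$ and $\hat B_k$, set to zero for a class that does not appear.

The unlabelled sample gives cumulants. Write $\kappa(v_1,\dots,v_r)$ for the joint cumulant of $v_1^\top X,\dots,v_r^\top X$, and $\kappa_r(w)$ when all arguments equal $w$. The fourth moment formula for normal vectors yields
$$\kappa(w,w,u,u)=\sum_k\pi_k\big\{B_k(w,w)B_k(u,u)+2B_k(w,u)^2-2a_k(w)^2a_k(u)^2\big\}.\tag{2.3}$$
This identity suggests how to divide the work. The middle term contains the high-dimensional part of $M(w)$, and unlabelled data can search for it over $u$. It can be cancelled only through the scalars $a_k(w)$ and $B_k(w,w)$, which are cheap to estimate from labels. The difficulty is that $B_k(w,w)$ enters linearly, so a value too small for the labels to detect can still cause cancellation. For two classes, we show that the unlabelled data then reveal a direction along which the labels should look.

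Split the unlabelled sample into halves. The sample covariance of the first half defines an inner product $\langle\cdot,\cdot\rangle_1$ with norm $|\cdot|$. The second half estimates cumulants. With $\omega=e^{2\pi i/r}$, the real part of
$$\frac1r\prod_{q=1}^r v_q^\top\Big(\sum_{l=1}^r\omega^lX_l\Big)\tag{2.4}$$
is unbiased for $\kappa(v_1,\dots,v_r)$, where $X_1,\dots,X_r$ are independent observations (Good, 1975). We evaluate (2.4) on disjoint tuples and take a median of means, with a large multiple of $\ell$ blocks.

Let $\mathcal U$ be the set of $s$-sparse vectors with $|u|\le1$. We also need the polynomials $u\mapsto\kappa(w,w,u,u)$, $\kappa_3(u)$ and $\kappa_4(u)$ on $\mathcal U$. For each support of size $s$, estimate them on a $1/8$-net of the unit sphere, now with a large multiple of $d$ blocks. Then fit a homogeneous polynomial of the correct degree by minimizing the largest discrepancy on the net. Maxima over $\mathcal U$ are taken over all supports, using these fits. Finally, put
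$$\psi(u)=\max\{|\kappa_3(u)|^{4/3},|\kappa_4(u)|\},$$
and let $\hat u_1$ and $\hat u_2$ maximize $\hat\kappa_4$ and $\hat\psi$ over $\mathcal U$, respectively.

### 2.3. Two Algorithms

**Algorithm A** is used when $n$ exceeds a large multiple of $d/\delta$. It uses only the labelled sample and its sample inner product. Reject a set $\mathcal S$ with $|\mathcal S|\le s$ if
$$|\hat a_k(w)|+|\hat B_k(w,u)|>\sqrt\delta/4$$
for some class $k$, some $2s$-sparse $w$ orthogonal to $H_{\mathcal S}$, and some $s$-sparse $u$, both vectors having norm at most one. Output the intersection of the unrejected sets, or $\varnothing$ if there are none. Intersecting unrejected sets is a device of Peters, Bühlmann and Meinshausen (2016).

**Algorithm B** is used otherwise. Fix large constants $C_0,C_1$ and a small constant $\eta$. Put $\lambda=\eta\delta$ and $L=\lceil1/\lambda\rceil$. For each variable $j$, proceed as follows.

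*Step 1 (The Regression Step).* For $W\not\ni j$, let $\hat r_W$ be the residual of $e_j$ after projection onto $H_W$ in $\langle\cdot,\cdot\rangle_1$. Start from $W_0=\varnothing$. Obtain $W_{t+1}$ by adding to $W_t$ at most $s$ variables other than $j$, chosen to minimize $|\hat r_{W_{t+1}}|$. Write $\sigma_t=|\hat r_{W_t}|$. Choose $t\in\{0,\dots,L-1\}$ to minimize $\sigma_{t+1}^{-2}-\sigma_t^{-2}$, and set
$$\hat w=\hat r_{W_t}/\sigma_t,\qquad \tau^2=\lambda+1-\sigma_{t+1}^2/\sigma_t^2.$$

*Step 2 (The Testing Step).* Check the following inequalities. The last three are used only under the stated sample size conditions.

- (T1) $\max_{u\in\mathcal U}|\hat\kappa(\hat w,\hat w,u,u)|>C_0\tau^2$.
- (T2) $|\hat\kappa_r(\hat w)|>C_0\tau^r$ for some $3\le r\le2K$ with $m\ge C_1\ell/\lambda^r$.
- (T3) $|\hat a_k(\hat w)|+|\hat B_k(\hat w,u)|>C_0\tau$ for some $k$ and some $u\in\{\hat w,\hat u_1,\hat u_2\}$, if $n\ge C_1\ell/\lambda$.
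- (T4) $|\hat B_k(\hat w,\hat w)|>C_0\tau^2$ for some $k$, if $n\ge C_1\ell/\lambda^2$.

*Step 3 (The Decision Step).* Select $j$ if any inequality in use holds.

Step 1 does not estimate $w_j$, which may be dense. It only looks for a residual that is nearly uncorrelated with every other relevant variable. Each candidate variable then poses a bounded number of questions to the labelled sample, which is why the label count does not involve $s$.

### 2.4. Theoretical Properties

**Theorem 1.** *Let $p\ge2$, $1\le s\le p$ and $0<\delta\le1$. There is a constant $C$ with the following property. Suppose that*
$$n\delta+m\delta^R\ge C\log p\qquad\text{and}\qquad n\delta+m\delta^2\ge Cs\log p.\tag{2.5}$$
*If $K\ge3$, suppose also that*
$$n\delta\ge Cs\log p\qquad\text{or}\qquad n\delta^2+m\delta^4\ge C\log p.\tag{2.6}$$
*Then the procedure of Section 2.3 satisfies (2.2) with probability at least $1-p^{-2}$, under every model in $\Theta$.*

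**Theorem 2.** *Let $p$ exceed an absolute constant, $1\le s\le p^{1/3}$ and $0<\delta\le c$. If a $\delta$-reliable selector exists, then*
$$n\delta+m\delta^R\ge c\log p\qquad\text{and}\qquad n\delta+m\delta^2\ge cs\log p.$$

For two classes the theorems match. For $K\ge3$ they match whenever (2.6) follows from (2.5) with a larger constant. This is so if $s\ge\delta^{-2}$, if $m\ge C\ell/\delta^4$, or if one of the samples is empty. Solving for $n$ gives the following answer to our question.

**Corollary 1.** *Under the conditions of Theorem 2, let $n^*(m)$ be the least number of labels for which a $\delta$-reliable selector exists. Put $m_1=s\log p/\delta^2$ and $m_2=\log p/\delta^R$. Let $m_1'=m_1$ if $K=2$, and $m_1'=m_1+\log p/\delta^4$ otherwise. Then*
$$n^*(m)\asymp\begin{cases}s\log p/\delta,& m\le cm_1,\\ \log p/\delta,& Cm_1'\le m\le cm_2,\\ 0,& m\ge C(m_1+m_2).\end{cases}$$

The middle regime can also be reached efficiently, at the price of more unlabelled data.

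**Theorem 3.** *Let $p\ge2$ and $0<\delta\le1$. Suppose that the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, and allow constants to depend on $\Lambda$. If*
$$n\ge C\log p/\delta\qquad\text{and}\qquad m\ge C(s^2/\delta^2+1/\delta^4)\log p,$$
*then a polynomial-time version of Algorithm B satisfies (2.2) with probability at least $1-p^{-2}$, under every such model in $\Theta$.*

Two cautions are in order. First, $\Theta$ allows relevant variables with $0<\Delta_j<\delta$, and the second lower bound uses them. We do not claim that bound for the smaller class in which they are forbidden. Second, the constants depend on $K$ and $\pi_0$, and we have not calibrated them for practical use.

## 3. LEAST FAVOURABLE EXAMPLES

All three examples follow one template. Take class probabilities $\pi_k$, vectors $\nu_k\in\mathbb R^2$ and symmetric $2\times2$ matrices $G_k$ such that
$$\sum_k\pi_k\nu_k=0,\qquad\sum_k\pi_k(G_k+\nu_k\nu_k^\top)=0.$$
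Choose a coordinate $j$, a Euclidean unit vector $u$ with $u_j=0$, and small scales $\alpha,\beta\ge0$. With $\Gamma=\operatorname{diag}(\alpha,\beta)$, let
$$(X_j,u^\top X)\mid Y=k\ \sim\ N(\Gamma\nu_k,\ I_2+\Gamma G_k\Gamma).\tag{3.1}$$
The part of $X$ orthogonal to $e_j$ and $u$ is independent standard normal noise. Then $\mu=0$, $\Sigma=I_p$ and $\mathcal S_T\subset\{j\}\cup\operatorname{supp}(u)$.

**Example 1.** Take $\beta=0$. Choose the first coordinates of the template so that, at $\alpha=1$, the law of $X_j$ matches $R-1$ moments of $N(0,1)$ and the class means are not all zero. Lemma 2 supplies such a mixture. Only $j$ is relevant, and we can take $\alpha^2\asymp\delta$ with $\Delta_j\ge\delta$. This example forces the first inequality of Theorem 2. Moment matching of this kind is standard for mixtures (Diakonikolas, Kane and Stewart, 2017; Wu and Yang, 2020).

**Example 2.** Take two equally likely classes with $\nu_k=0$. Let $G_k$ have zero diagonal and off-diagonal entry $\pm1$, and put $\alpha=\beta=\delta^{1/4}$. Then $\Delta_j=\delta$, but the evidence lies in an interaction with an unknown sparse direction. This example forces the second inequality. Without labels, it is the symmetric mixture of regressions studied by Fan et al. (2018).

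**Example 3.** Let $z$ follow the five-point Gauss–Hermite law, which matches nine moments of $N(0,1)$. Let $g$ be an independent random sign. Index ten classes by $(z,g)$ and set
$$\nu=(0,z)^\top,\qquad G=\begin{pmatrix}1-z^2&g\\ g&-1\end{pmatrix}.$$
Each class has probability above $0.005$, and $\Delta_j\ge\alpha^2\beta^2$. Here the terms of (2.3) cancel, while $u^\top X$ is itself nearly normal. This shows that (2.6) cannot simply be deleted.

**Proposition 1.** *Let $K\ge10$ and $\pi_0\le0.005$. As $\delta\to0$, take*
$$s=\lceil\delta^{-0.75}\rceil,\qquad p=s^3,\qquad n=\lceil\delta^{-1.02}\rceil,\qquad m=\lceil\delta^{-2.78}\rceil.$$
*Then (2.5) eventually holds for every fixed $C$, but no $\delta$-reliable selector exists for small $\delta$.*

## APPENDIX

### Appendix A. Four Lemmas

Within each class, the second moment of $w^\top(X-\mu)$ is at most $\|w\|^2/\pi_0$. Hence this variable has sub-Gaussian norm at most $C\|w\|$, both overall and within classes. Write $\theta_j=\|w_j\|^2=(\Sigma^{-1})_{jj}$.

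**Lemma 1.** *(i) A set $\mathcal S$ is sufficient if and only if $\Delta_j=0$ for all $j\notin\mathcal S$. The quantities $a_k$, $B_k$, $M$ and all cumulants of order at least three are unchanged when their arguments are projected by $\Pi$. In particular, for $3\le r\le2K$,*
$$M(w)\le C\|\Pi w\|,\qquad|\kappa(v_1,\dots,v_r)|\le C\prod_q\|\Pi v_q\|.$$

*(ii) Every vector $v$ with $v_j=1$ satisfies $\theta_j\|v\|^2\ge1$. If $j\notin W\supset\mathcal S_T\setminus\{j\}$, and $r$ is the population residual of $e_j$ on $H_W$, then*
$$\Pi r=\|r\|^2\,\Pi w_j,\qquad M(r)^2=\Delta_j\theta_j\|r\|^4.\tag{A.1}$$
*In particular, $\Pi r=0$ when $j\notin\mathcal S_T$.*

*(iii) If $\Sigma_k\succeq\Sigma/\Lambda$ for all $k$, then $D_j\asymp\Delta_j$, with constants depending also on $\Lambda$.*

**Proof.** (i) Let $\varepsilon$ be the residual from the population linear regression of $X_{\mathcal S^c}$ on $X_{\mathcal S}$. Its coordinates span the variables $w^\top(X-\mu)$ with $w\in H_{\mathcal S}^\perp=\operatorname{span}\{w_j:j\notin\mathcal S\}$.

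If $\mathcal S$ is sufficient, then $\varepsilon$ is normal and independent of $(X_{\mathcal S},Y)$, so $M$ vanishes on $H_{\mathcal S}^\perp$. Conversely, suppose that $M$ vanishes there. In every class, $\varepsilon$ then has mean zero and the same covariance, and is uncorrelated with $X_{\mathcal S}$. Normality within classes shows that $\mathcal S$ is sufficient. Since $M$ is a seminorm, the first assertion follows. The others follow by taking $\mathcal S=\mathcal S_T$ and using the sub-Gaussian bound.

(ii) We have $1=\langle v,w_j\rangle\le\|v\|\theta_j^{1/2}$. Also, $r-\|r\|^2w_j$ is orthogonal to $e_l$ for every $l\in W\cup\{j\}$, and hence to $H_{\mathcal S_T}$. This proves (A.1). If $j\notin\mathcal S_T$, then $w_j\perp H_{\mathcal S_T}$.

(iii) Standardize the residual of $X_j$ and whiten $X_{-j}$. In class $k$, let the residual have mean $a_k$, variance $1+c_k$, and covariance $b_k$ with the whitened predictors. Let $V_k$ be the class covariance of those predictors. Put $x_k=c_k-b_k^\top V_k^{-1}b_k$. Since $\sum_k\pi_k(c_k+a_k^2)=0$,
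$$D_j=-\sum_k\pi_k\log(1+x_k)=\sum_k\pi_k\{x_k-\log(1+x_k)+a_k^2+b_k^\top V_k^{-1}b_k\}.$$
The numbers $1+x_k$ and the eigenvalues of $V_k$ lie in $[1/\Lambda,1/\pi_0]$. Thus both $D_j$ and $\Delta_j$ have the order of $\sum_k\pi_k(a_k^2+c_k^2+b_k^\top b_k)$. ∎

**Lemma 2.** *(i) We have $4\le R\le2K$. If $\pi_0$ is at most the smallest weight of the $K$-point Gauss–Hermite law, then $R=2K$. Some admissible mixture matches $R-1$ moments of $N(0,1)$ and has component means that are not all zero.*

*(ii) For every $w$,*
$$\max_k\{a_k(w)^2+|B_k(w,w)|\}\le C\max_{3\le r\le R}|\kappa_r(w)|^{2/r}.$$

**Proof.** (i) A nonzero linear combination of $k$ normal densities with distinct variances has at most $2(k-1)$ zeros (Kalai, Moitra and Valiant, 2010; see also Moitra and Valiant, 2010). Perturbing the variances gives the same bound on sign changes when variances coincide.

Thus, if a mixture density $f$ differs from the standard normal density $\phi$, then $f-\phi$ changes sign at most $2K$ times. Some nonzero polynomial of degree at most $2K$ follows these signs, so the first $2K$ moments cannot all agree. Distinct normal densities are linearly independent, and therefore $R\le2K$.

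Scale the $k$-point Gauss–Hermite law by $2^{-1/2}$ and convolve it with $N(0,1/2)$. The result matches $2k-1$ moments of $N(0,1)$. Taking $k=2$ and $k=K$ gives the lower bounds on $R$, and also the last assertion when $R=4$. If $R>4$, minimality gives a non-normal mixture matching $R-1\ge4$ moments. Its means cannot all vanish, since a nondegenerate centred scale mixture has positive fourth cumulant.

(ii) Take $\|w\|=1$, and abbreviate $a_k=a_k(w)$ and $B_k=B_k(w,w)$. The cumulant generating function of $w^\top(X-\mu)$ is
$$t^2/2+\log\sum_k\pi_k\exp\{a_kt+(B_k-a_k^2)t^2/2\}.$$
For $r\ge3$, $\kappa_r$ is therefore a polynomial in the parameters. It is multiplied by $x^r$ under the scaling $(a_k,B_k)\mapsto(xa_k,x^2B_k)$.

Consider the compact set of all parameters satisfying
$$\pi_k\ge\pi_0,\quad\sum_k\pi_k=1,\quad\sum_k\pi_ka_k=\sum_k\pi_kB_k=0,\quad\max_k(a_k^2+|B_k|)=1.$$
The polynomials $\kappa_3,\dots,\kappa_R$ have no common zero on this set. Indeed, scaling a common zero by $x=1/2$ would give positive variances, and hence a mixture contradicting the definition of $R$. Compactness and homogeneity prove the claim. ∎

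The next lemma shows that a direction passing the tests cannot be very relevant.

**Lemma 3.** *Let $\tau>0$, and suppose that $|\kappa(w,w,u,u)|\le\tau^2\|u\|^2$ for all $u\in H_{\mathcal S_T}$. Then $M(w)\le C\tau$ under any one of the following conditions.*

*(a) $|\kappa_r(w)|\le\tau^r$ for $3\le r\le R$.*

*(b) $\max_k|a_k(w)|\le\tau$, and either $\max_k|B_k(w,w)|\le\tau^2$ or $|\kappa_4(w)|\le\tau^4$.*

*(c) $K=2$, and $|a_k(w)|+|B_k(w,u)|\le\tau$ for all $k$ and all $u\in\{w,u_1,u_2\}$. Here $\|u_1\|^2,\|u_2\|^2\le2$ and*
$$\kappa_4(u_1)\ge\tfrac14\sup_{\|u\|\le1}\kappa_4(u)-\tau^2,\qquad\psi(u_2)\ge\tfrac14\sup_{\|u\|\le1}\psi(u)-\tau^2.\tag{A.2}$$

**Proof.** By Lemma 1, the hypothesis holds for every $u$. For each $k$, apply (2.3) to a unit vector maximizing $|B_k(w,u)|$. This gives
$$M(w)^2\le C\Big[\tau^2+\max_k\{a_k(w)^2+|B_k(w,w)|\}\Big].$$
Part (a) now follows from Lemma 2. Part (b) follows from the identity $\kappa_4(w)=\sum_k\pi_k\{3B_k(w,w)^2-2a_k(w)^4\}$.

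For (c), we may assume that both classes are present. Write $a_k=g_ka$ and $B_k=g_kB$, where $g_1=(\pi_2/\pi_1)^{1/2}$ and $g_2=-1/g_1$. Let $\gamma=\sum_k\pi_kg_k^4$. Choose $b\ge0$ and a unit vector $u_*$ such that $B(w,u)=b\langle u_*,u\rangle$ for all $u$. Then $M(w)^2=a(w)^2+b^2$ and $|a(w)|\le\tau$. Suppose that $b\ge A\tau$ for a large constant $A$. We derive a contradiction.

Put $q=B(w,w)$, so that $|q|\le\tau$. Identity (2.3) gives
$$|qB(u,u)+2b^2\langle u_*,u\rangle^2|\le C\tau^2\|u\|^2.$$
Taking $u=u_*$ shows that $q\ne0$. With $v=-2b^2/q$, we obtain
$$|v|\ge2A^2\tau,\qquad|B(u,u)-v\langle u_*,u\rangle^2|\le CA^{-2}|v|\,\|u\|^2.\tag{A.3}$$
Thus cancellation forces $B$ to be large and nearly of rank one, with leading direction $u_*$. We show that $u_1$ or $u_2$ finds this direction.

We have
$$\kappa_4(u)=3B(u,u)^2-2\gamma a(u)^4,\qquad\psi(u)\asymp a(u)^4+B(u,u)^2.$$
The lower bound on $\psi$ is Lemma 2(ii) with $R=4$. The upper bound follows from the homogeneity used in its proof. Write $a(u)=a_0\langle z,u\rangle$ with $\|z\|=1$, taking $z=u_*$ if $a=0$. Let $\varsigma$ be the sine of the angle between $z$ and $u_*$. We fix a small constant $\varsigma_0$ first, and choose $A$ afterwards.

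*Case 1: $\varsigma\ge\varsigma_0$.* Let $u$ be the normalized component of $u_*$ orthogonal to $z$. Then $a(u)=0$ and $\langle u_*,u\rangle=\varsigma$. By (A.3), $\kappa_4(u)\ge\varsigma_0^4v^2$ for large $A$. Consequently, by (A.2),
$$3B(u_1,u_1)^2\ge\kappa_4(u_1)\ge\varsigma_0^4v^2/8.$$
Another use of (A.3) gives $\langle u_*,u_1\rangle^2\ge\varsigma_0^2/10$.

*Case 2: $\varsigma<\varsigma_0$.* Evaluating $\psi$ at $z$ and at $u_*$ shows that its supremum is at least $c(a_0^4+v^2)$. By (A.2) and (A.3),
$$a(u_2)^4+B(u_2,u_2)^2\ge c_1(a_0^4+v^2)$$
for large $A$, where $c_1$ depends on neither $A$ nor $\varsigma_0$. With $t=|\langle u_*,u_2\rangle|$, the left side is at most
$$a_0^4(t+\sqrt2\varsigma_0)^4+v^2(t^2+CA^{-2})^2.$$
Choose $\varsigma_0\le c_1^{1/4}/4$. For large $A$, it follows that $t\ge c_1^{1/4}/2$.

In either case, some $i\in\{1,2\}$ satisfies $|B(w,u_i)|\ge cb\ge cA\tau$, with $c$ independent of $A$. This contradicts (c) when $A$ is large. ∎

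The last lemma concerns Step 1. Its hypothesis is that, whenever $u$ and $v$ share a support of at most $(L+1)s$ coordinates,
$$|\langle u,v\rangle_1-\langle u,v\rangle|\le\sqrt\lambda\,\|u\|\|v\|.\tag{A.4}$$
For $\lambda\le1/4$, the two squared norms then agree within a factor of two on such supports.

**Lemma 4.** *Assume (A.4), with $\eta$ small enough. Then $1/2\le\|\hat w\|^2\le2$. If $j\notin\mathcal S_T$, then $\|\Pi\hat w\|\le C\tau$. If $\Delta_j\ge\delta$, then $M(\hat w)^2\ge c\tau^2/\eta$. The constants do not depend on $\eta$.*

**Proof.** The first assertion follows from $|\hat w|=1$. Let $t$ be the index chosen in Step 1, and put $\xi=1-\sigma_{t+1}^2/\sigma_t^2$. Let $W=(W_t\cup\mathcal S_T)\setminus\{j\}$, and let $r$ be the population residual of $e_j$ on $H_W$.

The set $W$ is a candidate for $W_{t+1}$, so $\sigma_{t+1}\le|\hat r_W|\le\sigma_t$. By Pythagoras,
$$|\hat r_{W_t}-\hat r_W|^2=\sigma_t^2-|\hat r_W|^2\le\xi\sigma_t^2.$$
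Next, $v=r-\hat r_W$ lies in $H_W$. It is orthogonal to $r$ in the population and to $\hat r_W$ in the sample. Hence $|v|^2=\langle r,v\rangle_1\le\sqrt\lambda\|r\|\|v\|$, which gives
$$\|r-\hat r_W\|\le2\sqrt\lambda\,\|r\|.\tag{A.5}$$
Since $\|r\|\le\|\hat r_W\|\le\sqrt2\sigma_t$, these bounds yield
$$\|\hat w-r/\sigma_t\|\le C\tau.\tag{A.6}$$
If $j\notin\mathcal S_T$, then $\Pi r=0$, and the second assertion follows.

Now let $\Delta_j\ge\delta$. By Lemma 1(ii), every $\sigma_i^{-2}$ is at most $2\theta_j$. This sequence is nondecreasing, so the choice of $t$ gives
$$\sigma_{t+1}^{-2}-\sigma_t^{-2}\le2\theta_j\lambda,\qquad\text{that is,}\qquad\xi\le2\lambda\theta_j\sigma_{t+1}^2.$$
Put $\rho^2=\theta_j\sigma_t^2\ge1/2$. Then $\tau^2=\lambda+\xi\le4\lambda\rho^2$.

We also have $\sigma_{t+1}^2\le|r|^2\le2\|r\|^2$. By (A.1), $\Delta_j\theta_j\|r\|^2=M(r)^2/\|r\|^2\le C$. Therefore $\xi\le C\lambda/\delta=C\eta\le1/2$, and so $\sigma_t^2\le4\|r\|^2$. Using (A.1) and (A.6),
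$$M(\hat w)\ge\frac{(\Delta_j\theta_j)^{1/2}\|r\|^2}{\sigma_t}-C\tau\ge\rho\Big(\frac{\sqrt\delta}{4}-C\sqrt\lambda\Big)\ge\frac{\rho\sqrt\delta}{8}$$
for small $\eta$. Combining this with $\tau^2\le4\eta\delta\rho^2$ finishes the proof. ∎

### Appendix B. Proof of Theorem 1

We use two standard concentration facts.

First, for $0<\epsilon\le1$, a sample of size $Cq\ell/\epsilon^2$ estimates the mean and covariance within $\epsilon$, relative to $\|\cdot\|$, simultaneously on all supports of size $q$. The failure probability is at most $p^{-5}$. This follows from Bernstein's inequality, a net and a union bound (Vershynin, 2018, Chapter 4). The same holds for $\hat a_k$ and $\hat B_k$, because every nonempty class contains at least $\pi_0n/2$ labelled observations with high probability. For a fixed list of $O(p)$ pairs of directions, $C\ell/\epsilon^2$ observations suffice.

Second, a median of means with $J$ blocks, based on $N\ge2J$ independent terms of variance at most $V$, has error at most $C(VJ/N)^{1/2}$ except with probability $e^{-J/8}$ (Lugosi and Mendelson, 2019). The kernel (2.4) is translation invariant, so its variance is at most $C\prod_q\|v_q\|^2$. It is unbiased because the cumulants of $\sum_l\omega^lX_l$ vanish below order $r$, while those of order $r$ are $r$ times the cumulants of $X$.

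**Algorithm A.** Suppose that $n\ge C_2d/\delta$, with $C_2$ large. With probability at least $1-p^{-2}$, all sample quantities are accurate within $\epsilon=\epsilon_0\sqrt\delta$ on supports of size $3s$. Here $\epsilon_0$ is as small a constant as we wish.

If a $2s$-sparse $w$ is orthogonal to $H_{\mathcal S_T}$ in the sample, then $\|\Pi w\|^2=\langle w,\Pi w\rangle\le\epsilon\|w\|\|\Pi w\|$. By Lemma 1, its statistic is at most $C\epsilon$. Thus $\mathcal S_T$ is not rejected, and $\hat{\mathcal S}\subset\mathcal S_T$.

Now let $\Delta_j\ge\delta$, $j\notin\mathcal S$ and $|\mathcal S|\le s$. Let $r$ and $\hat r$ be the population and sample residuals of $e_j$ on the coordinates $(\mathcal S\cup\mathcal S_T)\setminus\{j\}$. Lemma 1 gives $M(r)\ge\sqrt\delta\|r\|$, and the argument for (A.5) gives $\|\hat r-r\|\le2\epsilon\|r\|$. Hence the normalized sample residual $w$ has $M(w)\ge0.9\sqrt\delta$. The suprema in (2.1) are attained at $s$-sparse vectors, so $\mathcal S$ is rejected. Therefore $j\in\hat{\mathcal S}$.

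**Algorithm B.** Suppose that $n<C_2d/\delta$. If the constant in the theorem is large enough relative to $C_1$, $C_2$ and $\eta$, then (2.5) gives $m\ge C_1d/\lambda^2$. Since $L\le2/\lambda$, the first concentration fact yields (A.4).

Condition on the first unlabelled half. The nets contain at most $(17p)^s$ points in total. On the unit sphere, a homogeneous polynomial of degree at most four is bounded by twice its maximum over a $1/8$-net. Hence, for large $C_1$, all fitted polynomials have error at most $\lambda$ on $\mathcal U$, simultaneously for all $j$. Each estimate used in (T2) has error at most $\lambda^{r/2}$.

The vectors $\hat w,\hat u_1,\hat u_2$ are independent of the labelled sample. The statistics in (T3) and (T4), when in use, therefore have errors at most $\sqrt\lambda$ and $\lambda$. All these bounds hold together with probability at least $1-p^{-2}$. Recall that $\lambda\le\tau^2$.

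If $j\notin\mathcal S_T$, then $\|\Pi\hat w\|\le C\tau$ by Lemma 4. By Lemma 1, the four statistics are at most $C\tau^2$, $C\tau^r$, $C\tau$ and $C\tau^2$, respectively. For large $C_0$, the variable $j$ is not selected.

Suppose instead that $\Delta_j\ge\delta$ and $j$ is not selected. We apply Lemma 3 to $\hat w$, with $\tau$ replaced by $C\tau$. Its first hypothesis holds by (T1). By (2.5), either $m\ge C_1\ell/\lambda^R$ or $n\ge C_1\ell/\lambda$. There are three cases.

1. If $m\ge C_1\ell/\lambda^R$, then (T2) gives condition (a).
2. If $n\ge C_1\ell/\lambda$ and $K\ge3$, then (T3) bounds $a_k(\hat w)$. The second alternative in (2.6) must hold, so either (T4) is in use or (T2) is in use with $r=4$. This gives condition (b).
3. If $n\ge C_1\ell/\lambda$ and $K=2$, then (T3) gives the bounds in condition (c). The set $\mathcal U$ contains every $u\in H_{\mathcal S_T}$ with $\|u\|^2\le1/2$, and its elements satisfy $\|u\|^2\le2$. The functions $\kappa_4$ and $\psi$ are homogeneous of degree four, depend only on $\Pi u$, and are estimated within $C\lambda$. Hence $\hat u_1$ and $\hat u_2$ satisfy (A.2).

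In each case $M(\hat w)\le C\tau$, with $C$ independent of $\eta$. For small $\eta$, this contradicts Lemma 4. The constants are chosen in the order $C_1$, $C_0$, $\eta$, and finally the constant of the theorem. ∎

### Appendix C. Proofs of Theorem 2 and Proposition 1

Let $P_0$ have the same class probabilities as (3.1), with every class distributed as $N(0,I_p)$. Under $P_0$, a $\delta$-reliable selector is empty with probability at least $3/4$. Under any alternative in $\Theta$ with some $\Delta_j\ge\delta$, it is nonempty with probability at least $3/4$. Any average of such alternatives is therefore at total variation distance at least $1/2$ from $P_0$. Its likelihood ratio $\mathcal L$ for the whole sample must satisfy
$$E_0\mathcal L^2\ge2.\tag{C.1}$$

Let $h_i$ be the orthonormal Hermite polynomials. The density ratio of class $k$ in (3.1) to $N(0,I_p)$ is
$$\sum_{i,l\ge0}\gamma^k_{il}\,\alpha^i\beta^l\,h_i(x_j)h_l(u^\top x),$$
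where, with $t=(t_1,t_2)^\top$,
$$\sum_{i,l}\gamma_{il}^k\frac{t_1^it_2^l}{\sqrt{i!\,l!}}=\exp(\nu_k^\top t+t^\top G_kt/2).\tag{C.2}$$
The ratio is square integrable at some fixed positive scales. Hence $\sum_{i,l}(\gamma^k_{il})^2\alpha_0^{2i+2l}<\infty$ for some $\alpha_0>0$. We take $\alpha,\beta\le\alpha_0$.

Consider two alternatives with the same $j$ and with directions $u,u'$. Put $\rho=u^\top u'$ and $\bar\gamma_{il}=\sum_k\pi_k\gamma^k_{il}$. Under $P_0$, the inner products of their likelihood ratios for one labelled and for one unlabelled observation are
$$I_{\rm lab}=\sum_k\pi_k\sum_{i,l}(\gamma^k_{il})^2\alpha^{2i}\beta^{2l}\rho^l,\qquad I_{\rm unl}=\sum_{i,l}\bar\gamma_{il}^2\alpha^{2i}\beta^{2l}\rho^l.$$
This Hermite calculation follows Diakonikolas, Kane and Stewart (2017). For $0\le\rho\le1$, the terms with $i\ge i_0$ and $l\ge l_0$ sum to at most $C\alpha^{2i_0}\beta^{2l_0}\rho^{l_0}$.

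**The first inequality.** Use Example 1, with $j$ uniform on $\{1,\dots,p\}$. For different coordinates, both inner products equal one. For equal coordinates, moment matching gives $I_{\rm lab}\le1+C\delta$ and $I_{\rm unl}\le1+C\delta^R$. Hence
$$E_0\mathcal L^2\le1+p^{-1}\exp\{C(n\delta+m\delta^R)\}.$$
By (C.1), $n\delta+m\delta^R\ge c\ell$.

**The second inequality.** For $s=1$, it follows from the first. Otherwise take $j=1$ and $s'=s-1$. Form $s'$ disjoint blocks of $b=\lfloor(p-1)/s'\rfloor$ other coordinates. Let $u$ have the entry $s'^{-1/2}$ at one uniformly chosen position in each block, and zeros elsewhere.

For two independent draws, $s'\rho$ is binomial with parameters $s'$ and $1/b$. Since $s\le p^{1/3}$, we have $s'/b\le2p^{-1/3}$. For $0\le x\le d/12$ and large $p$, it follows that
$$Ee^{x\rho}\le\exp\{(s'/b)e^{x/s'}\}\le\exp(2p^{-1/6})\le3/2.\tag{C.3}$$

In Example 2, the generating functions (C.2) are $e^{\pm t_1t_2}$, with average $\cosh(t_1t_2)$. Thus $I_{\rm lab}\le1+C\delta\rho$ and $I_{\rm unl}\le1+C\delta^2\rho$. Consequently,
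$$E_0\mathcal L^2\le E\exp\{C(n\delta+m\delta^2)\rho\}.$$
By (C.1) and (C.3), $n\delta+m\delta^2\ge cd$. This proves Theorem 2. ∎

**Proof of Proposition 1.** Both $n\delta/\ell$ and $m\delta^2/d$ diverge, which gives (2.5). Use Example 3 with the preceding prior on $u$, and with $\alpha^2=\delta^{0.7}$ and $\beta^2=\delta^{0.3}$. Then $\Delta_1\ge\delta$.

The average of the generating functions (C.2) is
$$\cosh(t_1t_2)\,E\exp\{zt_2-t_2^2/2+(1-z^2)t_1^2/2\}.$$
It is even in $t_1$. Its coefficient of $t_1^0$ is $1+O(t_2^{10})$. Its coefficient of $t_1^2$ is
$$\tfrac12E\{(t_2^2+1-z^2)e^{zt_2-t_2^2/2}\}.$$
This expression would vanish identically if $z$ were standard normal. Since nine moments match, it is $O(t_2^8)$. Also, $\gamma^k_{10}=0$ in every class. Therefore
$$I_{\rm unl}\le1+C\alpha^8+C\beta^{16}\rho,\qquad I_{\rm lab}\le1+C\alpha^4+C\beta^2\rho.$$
For the stated sample sizes, $n\alpha^4+m\alpha^8\to0$ and $n\beta^2+m\beta^{16}=O(\delta^{-0.72})=o(d)$. By (C.3), $E_0\mathcal L^2\le3/2+o(1)$, which contradicts (C.1). ∎

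### Appendix D. Proof of Theorem 3

We make two changes to Algorithm B, and omit $\hat u_1$ and $\hat u_2$. The stated sample sizes again give (A.4).

**The regression step.** Add one variable at a time for $Ls$ steps, keeping the set fixed if no variable remains. Choose $t<Ls$ to minimize $\sigma_t^2-\sigma_{t+1}^2$. Put $\hat w=\hat r_{W_t}/\sigma_t$ and $\tau^2=\lambda$.

The eigenvalue condition gives $\sigma_t\asymp1$ and $\sigma_t^2-\sigma_{t+1}^2\le C\lambda/s$. No single variable gives a larger reduction, so
$$|\langle\hat r_{W_t},e_l\rangle_1|^2\le C\lambda/s\qquad\text{for every }l\ne j.$$
Define $W$ and $r$ as in Lemma 4, and put $v=\hat r_{W_t}-\hat r_W\in H_W$. By Cauchy–Schwarz and the eigenvalue condition,
$$|v|^2=\langle\hat r_{W_t},v\rangle_1=\sum_{l\in W\setminus W_t}v_l\langle\hat r_{W_t},e_l\rangle_1\le C\sqrt\lambda\,|v|.$$
Together with (A.5), this proves (A.6). If $\Delta_j\ge\delta$, then $M(r)\ge\sqrt\delta\|r\|\ge c\sqrt\delta$. All conclusions of Lemma 4 follow.

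**The test (T1).** Let $Q$ be the matrix with entries $\kappa(\hat w,\hat w,e_i,e_l)$. Since $m\ge Cs^2\ell/\lambda^2$, medians of means estimate all entries within $\lambda/s$. Replace the statistic in (T1) by the semidefinite relaxation of d'Aspremont et al. (2007),
$$\max\Big\{|\operatorname{tr}(\hat QZ)|:\ Z\succeq0,\ \operatorname{tr}Z\le1,\ \sum_{i,l}|Z_{il}|\le s\Big\}.$$
It can be computed within $\lambda$ in polynomial time. Replacing $\hat Q$ by $Q$ changes its value by at most $\lambda$.

For $j\notin\mathcal S_T$, the population value is at most $\|Q\|_{\rm op}\le C\|\Pi\hat w\|^2\le C\lambda$. For every Euclidean unit vector $u\in H_{\mathcal S_T}$, the matrix $uu^\top$ is feasible. A variable that is not selected therefore satisfies the first hypothesis of Lemma 3, up to constants.

The sample sizes put (T3) in use, as well as (T2) with $r=4$. The proof concludes as in Appendix B, using Lemma 3(b). ∎
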